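\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xb}{\bar{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Er}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\K}{\mathcal{K}_r}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Sharp Error Profile of Consistent Matrix Completion from One-Bit Dither Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m'$ random entries of a bounded $n_1\times n_2$ matrix of rank $r$ are each compared with $m$ uniform dithers. We determine, up to absolute constants, how far apart two such matrices can be when all their bits agree. With $d=r(n_1+n_2)$, the largest fraction of entries on which they can differ by $t$ times the dynamic range has order
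\[
\min\Big\{1,\ \frac{d}{m'}+\frac{d\log(e/t)}{t\,mm'}\Big\}.
\]
For every $q>0$, their largest normalized $\ell_q$ distance has order $(d/m')^{1/q}+\frac{d}{mm'}\log(e+\frac{mm'}{d})$, with constants depending on $q$. The upper bounds hold for all matrices simultaneously, under every sampling distribution and without incoherence, and they extend to adversarial bit flips. The matching lower bounds hold under uniform sampling whenever $d\le m'\le n_1n_2/2$. In particular, the root mean square guarantee $(d/(mm'))^{1/5}$ stated by Eamaz, Yeganegi and Soltanalian is replaced by the optimal $(d/m')^{1/2}$, which no number of dithers can improve. The median entrywise error, in contrast, decays almost inversely with the total number of bits. We also prove the uniform Frobenius bound for nuclear norm minimization under the one-bit constraints.
\end{abstract}

\section{Introduction}

Matrix completion infers a low-rank matrix from a small part of its entries. In rating systems and low-power receivers, even those entries are seen only through a quantizer. The coarsest quantizer compares an entry with a threshold and records one bit. If the threshold is a known random \emph{dither}, the bit carries information about amplitude, and repeated comparisons confine the entry to a short interval.

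The data are then a system of linear inequalities, and it is natural to accept any low-rank solution. Such a solution is called \emph{consistent}. It can be wrong for two reasons: most entries are never sampled, and the sampled entries are known only to finite precision. This paper measures both effects sharply.

Throughout, $m'$ is the number of sampled locations, $m$ is the number of dither sequences, $\alpha$ bounds the entries, and $d=r(n_1+n_2)$.

\subsection{Prior Arts}

The closest work is that of Eamaz, Yeganegi and Soltanalian \cite{EYS}, whose model we use. Their Theorem~1 and Corollary~1 state a root mean square (RMS) error of order $\alpha(d/(mm'))^{1/5}$ for all bounded rank-$r$ matrices and all consistent reconstructions. Their Theorem~2 adds a Hamming distance term for inconsistent reconstructions. Other quantizers and dithers are treated in \cite{EYS2}.

Faster rates are known for particular estimators and a matrix fixed before sampling. Davenport et al.\ \cite{DPBW} obtained RMS error of order $(d/m')^{1/4}$ for one-bit matrix completion (one-bit MC). For exactly low-rank matrices, the order $(d/m')^{1/2}$ was reached up to logarithms in \cite{KLMS} for smooth links and in \cite{CWNW} for uniform dithers. Klopp \cite{Klopp} and Liu and Weng \cite{LW} removed the logarithm in noisy completion, under conditions on the sampling distribution and the sample size. These results are relevant because $\alpha$ times a dithered bit is an unbiased observation of the entry. Thus the order $(d/m')^{1/2}$ is not new for a fixed matrix. These works do not control every consistent solution, and for the mean or median absolute error they give only the same square-root rate.

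Error nearly inversely proportional to the number of bits is known in one-bit compressed sensing, including low-rank recovery; see \cite{JLBB,CY} and the recent account in \cite{CMY}. Those results use dense random measurements and do not cover the sampling of entries.

Srebro, Alon and Jaakkola \cite{SAJ} used Warren's theorem to obtain distribution-free bounds for low-rank prediction. Their counting argument and classical Vapnik--Chervonenkis theory give mean absolute error $O(\alpha\frac{d}{m'}\log(e+\frac{m'}{d}))$ for consistent solutions. This is the case $m=q=1$ of our upper bound, and we do not claim that case as new. That route loses a logarithm for $q>1$ and does not identify the role of $m$.

\subsection{Motivation and Contributions of the Paper}

A designer can spend bits on new entries or on further comparisons of the same entries. The bound of \cite{EYS} depends only on $mm'$, which suggests that the two choices are interchangeable. We show that they are not.

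\noindent\textbf{1) The error at every scale.} Theorem~\ref{upper} bounds the whole distribution of the entrywise error, and all its $\ell_q$ norms, on one event of probability $1-3e^{-d}$. There is no condition on the sampling distribution, the sample size or the singular vectors.

\noindent\textbf{2) Matching lower bounds.} Theorem~\ref{lower} shows that the bounds for consistent pairs are optimal in $r,n_1,n_2,m,m'$ and the scale $t$, including the logarithm. Proposition~\ref{fixed} shows that the logarithm in the error distribution disappears for a fixed matrix.

\noindent\textbf{3) A uniform guarantee for convex recovery.} Theorem~\ref{convex} gives the optimal Frobenius error, for all matrices simultaneously, for the program of \cite{EYS} with an entrywise bound added.

The main technical step is Lemma~\ref{trunc}, a local entropy bound for \emph{truncated} low-rank matrices. It is independent of the truncation level and of the underlying measure, so it transfers information from sampled to unsampled entries at all scales without logarithmic loss. Covering bounds for untruncated algebraic sets appear in \cite{ZK}. Our proof combines Dudley's random separation argument \cite{Dudley} with a sparse Poisson version of random hyperplane tessellations \cite{PV}.

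\subsection{Organization and Notation}

Section~II describes the model, Section~III states the guarantees, and Section~IV discusses their scope. The main proofs are in the appendices.

\underline{\emph{Notation:}} A matrix is viewed as a function of the location $\omega\in[n_1]\times[n_2]$, and scalar functions act on it entrywise. For a measure $\nu$ on a finite set, $\|f\|_{q,\nu}=(\int|f|^q\dd\nu)^{1/q}$. The nuclear, Frobenius, spectral and entrywise maximum norms are $\|\cdot\|_\star$, $\|\cdot\|_\F$, $\|\cdot\|$ and $\|\cdot\|_{\max}$. We write $\I$ for an indicator, set $\sgn(0)=1$, and put $\psi(x)=\min(|x|,1)$. The letters $c,C$ denote positive absolute constants whose values may change, and $a\lesssim b$ means $a\le Cb$. The constants $c_q,C_q$ depend only on $q$.

\section{One-Bit Matrix Completion}

\subsection{Dithered One-Bit Sensing}

Let $1\le r\le\min(n_1,n_2)$ and
\[
\K=\{\X\in\mathbb R^{n_1\times n_2}:\ \rank\X\le r,\ \|\X\|_{\max}\le\alpha\}.
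\]
The locations $\omega_1,\dots,\omega_{m'}$ follow one of two models.
\begin{itemize}
\item[(S1)] They form a uniformly random set $\Omega$ of $m'$ entries, as in \cite{EYS}. Here $\pi$ denotes the uniform distribution on all entries.
\item[(S2)] They are independent draws from an arbitrary distribution $\pi$.
\end{itemize}
Their empirical distribution is $\hat\pi$. The dithers $\tau_k^{(\ell)}$ are uniform on $[-\alpha,\alpha]$, independent of each other and of the locations. The decoder knows the locations, the dithers and the bits
\[
R_k^{(\ell)}(\X)=\sgn\big(X_{\omega_k}-\tau_k^{(\ell)}\big),\qquad k\in[m'],\ \ell\in[m].
\]

\begin{definition}
The normalized error and the Hamming distance of a pair $(\X,\Xb)$ are
\[
\Er=\frac{\Xb-\X}{2\alpha},\qquad
\dH=\frac1{mm'}\sum_{k,\ell}\I\big\{R_k^{(\ell)}(\X)\ne R_k^{(\ell)}(\Xb)\big\}.
\]
The pair is \emph{consistent} if $\dH=0$. Its \emph{error profile} is the function $t\mapsto\pi\{|\Er|\ge t\}$.
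\end{definition}

This also covers noisy data. If noise or an adversary changes a fraction $\beta$ of the bits of $\X\in\K$, then any $\Xb\in\K$ whose bits are closest to the data has $\dH\le2\beta$.

\subsection{Recovery by Nuclear Norm Minimization}

Adding an entrywise bound to the program of \cite{EYS} gives
\begin{equation}\label{prog}
\begin{aligned}
\underset{\Y}{\text{minimize}}\quad&\lambda\|\Y\|_\star+\tfrac12\|\Y\|_\F^2\\
\text{subject to}\quad&\|\Y\|_{\max}\le\alpha,\qquad R_k^{(\ell)}(\X)\big(Y_{\omega_k}-\tau_k^{(\ell)}\big)\ge0\quad\text{for all }k,\ell.
\end{aligned}
\end{equation}
Its solution need not have rank at most $r$, so it is analyzed separately.

\section{Theoretical Discussion}

\subsection{Uniform Recovery Guarantees}

Put
\[
\kappa=\frac{d}{mm'}\log\Big(e+\frac{mm'}{d}\Big).
\]

\begin{theorem}\label{upper}
Under (S1) or (S2), the following holds with probability at least $1-3e^{-d}$. For all $\X,\Xb\in\K$, all $t\in(0,1]$ and all $q\in(0,\infty)$,
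\begin{align}
\pi\{|\Er|\ge t\}&\le C\Big[\frac d{m'}+\frac{d\log(e/t)}{t\,mm'}+\frac{\dH}{t}\Big],\label{profile}\\
\|\Er\|_{q,\pi}&\le C_q\Big[\Big(\frac d{m'}\Big)^{1/q}+\kappa+\dH^{\min(1,1/q)}\Big].\label{lq}
\end{align}
\end{theorem}

Appendix~\ref{appA} contains the proof.

\begin{corollary}\label{cor}
On the same event, the following hold for all $\X,\Xb\in\K$.
\begin{itemize}
\item[(i)] If $\pi$ is uniform, then $\|\X-\Xb\|_\F\lesssim\alpha\sqrt{n_1n_2\,(d/m'+\dH)}$.
\item[(ii)] If the pair is consistent and $Cd/m'\le\gamma\le1$, then outside a set of entries of $\pi$-measure at most $\gamma$,
\[
|X_\omega-\bar X_\omega|\lesssim\frac{\alpha d}{\gamma\,mm'}\log\Big(e+\frac{\gamma\,mm'}{d}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), multiply \eqref{profile} by $2t$ and integrate over $(0,1]$. For (ii), put $y=\gamma mm'/d\ge1$ and $t=C'\log(e+y)/y$ with $C'\ge1$. There is nothing to prove if $t>1$. Otherwise $\log(e/t)\le2\log(e+y)$, and each of the first two terms of \eqref{profile} contributes at most $\gamma/2$ when the constants are large enough.
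\end{proof}

Two matrices with the same bits cannot be distinguished by any decoder. The next theorem therefore limits every uniform guarantee, whether or not the decoder is consistent.

\begin{theorem}\label{lower}
Let $\pi$ be uniform and $d\le m'\le n_1n_2/2$. Fix any $m\ge1$ and any locations $\omega_1,\dots,\omega_{m'}$.
\begin{itemize}
\item[(i)] There is a pair in $\K$, consistent for all values of the dithers, with $\pi\{|\Er|=1\}\ge d/(16m')$.
\item[(ii)] For each $t\in(0,1]$, with probability at least $1-e^{-cd}$ there is a consistent pair in $\K$ with
\[
\pi\{|\Er|\ge t\}\ge c\min\Big\{1,\ \frac d{m'}+\frac{d\log(e/t)}{t\,mm'}\Big\}.
\]
\item[(iii)] For each $q\in(0,\infty)$, with probability at least $1-e^{-cd}$ there is a consistent pair in $\K$ with $\|\Er\|_{q,\pi}\ge c_q[(d/m')^{1/q}+\kappa]$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appB}. For $Cd\le m'\le n_1n_2/2$, the two theorems give the following worst-case orders for consistent reconstruction under uniform sampling.

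\begin{center}
\begin{tabular}{l|c|l}
\hline
Error measure & Order & Further dithers improve the order\\
\hline
Root mean square & $\alpha\sqrt{d/m'}$ & never\\
Mean absolute & $\alpha(d/m'+\kappa)$ & until $m$ is of order $\log(m'/d)$\\
$\gamma$-upper quantile, $\gamma$ a small constant & $\alpha\kappa$ & for all $m$\\
\hline
\end{tabular}
\end{center}

This also settles the comparison with \cite[Theorem~1]{EYS}. The rate $(d/m')^{1/2}$ is smaller than $(d/(mm'))^{1/5}$ whenever $m<(m'/d)^{3/2}$. Once $m$ exceeds a large constant multiple of that value, Theorem~\ref{lower}(i) shows that the earlier bound cannot hold. Its proof applies Hoeffding's inequality to $mm'$ summands that are not independent, since groups of $m$ share a random location.

The logarithm in \eqref{profile} is the cost of allowing $\X$ to depend on the dithers.

\begin{proposition}\label{fixed}
Fix $\X\in\K$ and $t\in(0,1]$. Under (S1) or (S2), with probability at least $1-3e^{-d}$, every $\Xb\in\K$ satisfies
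\[
\pi\{|\Er|\ge t\}\lesssim\frac d{m'}+\frac{d}{t\,mm'}+\frac{\dH}{t}.
\]
\end{proposition}

See Appendix~\ref{appC} for the proof. In particular, if $m'\ge Cd$, every consistent $\Xb\in\K$ recovers a fixed matrix with median error $O(\alpha d/(mm'))$.

\subsection{Guarantee for the Convex Program}

\begin{theorem}\label{convex}
Assume (S1), $m'\ge\min(n_1,n_2)\log(n_1+n_2)$ and $\lambda\ge\alpha\sqrt{n_1n_2/r}$. With probability at least $1-2e^{-d}$, for all $\X\in\K$ the solution $\Xb$ of \eqref{prog} satisfies
\[
\|\X-\Xb\|_\F\lesssim\alpha\sqrt{n_1n_2\,d/m'}.
\]
\end{theorem}

Appendix~\ref{appD} gives the proof. The order is optimal by Theorem~\ref{lower}(i).

\section{Discussion}

Sampling and quantization contribute separate terms to the error profile. Sampling leaves a fraction of order $d/m'$ of the entries undetermined. The accuracy on most of the remaining entries is governed by the total number of bits. The Frobenius norm is dominated by the first effect, which is why it cannot show the benefit of repeated dithering in the worst case.

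Theorem~\ref{upper} concerns reconstructions in $\K$, and we do not give an efficient method for finding one. For the convex program we prove only the Frobenius bound. The lower bounds are for uniform $\pi$, and the constants have not been optimized.

\appendices

\section{Proof of Theorem~\ref{upper}}\label{appA}

In all appendices we rescale so that $\alpha=1/2$. Then $\Er=\Xb-\X$, and the dithers are uniform on an interval of length one. We use symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and Dudley's entropy integral in their standard forms \cite{LT}.

\subsection{Entropy Estimates}

In this subsection a \emph{pair} consists of two matrices of rank at most $r$, with no bound on their entries. A \emph{test} is the sign, in $\{-1,0,1\}$, of an affine function of the pair.

Warren's theorem \cite{Warren}, in the form of \cite[Corollary~2.1]{GJ}, states that $K\ge D$ real polynomials of degree at most two in $D$ variables have at most $(16eK/D)^D$ sign patterns in $\{-1,0,1\}^K$. Factoring both matrices makes every test the sign of such a polynomial in $2d$ variables. Hence, for every $K$, a list of $K$ tests takes at most
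\begin{equation}\label{warren}
\big(44(1+K/d)\big)^{2d}
\end{equation}
values on the set of pairs. The first two lemmas follow Dudley's argument \cite{Dudley}.

\begin{lemma}\label{sep}
Consider $M$ pairs and a random list of at most four tests. Suppose that, for any two of the pairs, the list distinguishes them with probability at least $\eta\in(0,1]$. Then $\log M\lesssim d\log(e/\eta)$.
\end{lemma}

\begin{proof}
Assume $M\ge2$ and draw $\lceil2\eta^{-1}\log M\rceil$ independent lists. The probability that some two pairs are not distinguished is at most $\binom M2M^{-2}<1$. Thus \eqref{warren} bounds $M$, with $K\le4+8\eta^{-1}\log M$. For $x=(\log M)/d$ this gives
\[
x\le2\log(352/\eta)+2\log(1+x).
\]
Now use $2\log(1+x)\le2+x/2$.
\end{proof}

\begin{lemma}\label{ind}
Let $\nu$ be a measure of total mass at most $\delta^2$ on a finite set. Suppose each pair defines a $\{0,1\}$-valued function $\chi$ on this set, where for each $z$ the value $\chi(z)$ is a fixed function of at most four tests depending on $z$. For $\epsilon\in(0,1]$, these functions have an $\epsilon\delta$-net in $L_2(\nu)$ of size at most $(e/\epsilon)^{Cd}$.
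\end{lemma}

\begin{proof}
Assume $\nu\ne0$. Take a maximal $\epsilon\delta$-separated family and draw $z$ from $\nu$, normalized to a probability measure. The tests attached to $z$ distinguish any two members with probability at least $\epsilon^2$. Apply Lemma~\ref{sep}.
\end{proof}

Let $\mathcal W=\{\psi(\Xb-\X):\rank\X\le r,\ \rank\Xb\le r\}$. Since rank is invariant under scaling, $\mathcal W$ contains $\psi(\Er/t)$ for every $t>0$.

\begin{lemma}\label{trunc}
Let $\nu$ be any finite measure on the entries, $\delta>0$ and $\epsilon\in(0,1]$. The set $\{w\in\mathcal W:\|w\|_{2,\nu}\le\delta\}$ contains an $\epsilon\delta$-net in $L_2(\nu)$ of size at most $(e/\epsilon)^{Cd}$.
\end{lemma}

\begin{proof}
Replacing $\nu$ by $\nu/\delta^2$, assume $\delta=1$. Take a maximal $\epsilon$-separated subset and represent each member by a pair.

Let $\{\xi_i\}$ be a Poisson process on the entries with intensity $\nu$. Let the $g_i$ be standard Gaussian, and let $b$ be uniform on $[-9/\epsilon,9/\epsilon]$, all independent. Put $\Lambda(\D)=\sum_ig_iD_{\xi_i}$. Our random test is the sign of $\Lambda(\Xb-\X)-b$.

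Consider two members $\psi(\D)$ and $\psi(\D')$, and let $\bH=\D-\D'$. The members agree wherever both $|\D|\ge1$ and $|\D'|\ge1$, and everywhere $|\psi(\D)-\psi(\D')|\le\psi(\bH)$. After exchanging $\D$ and $\D'$ if necessary, the set $A=\{|\D|<1\}$ therefore satisfies
\[
\int_A\psi(\bH)^2\dd\nu\ge\epsilon^2/2.
\]
Since $\|\psi(\D)\|_{2,\nu}\le1$, we also have $\nu(A^c)\le1$ and $\int_A\D^2\dd\nu\le1$.

With probability at least $1/e$ the process has no point in $A^c$. Condition on this event, so that the process is Poisson with intensity $\nu|_A$. Then $\E\Lambda(\D)^2\le1$, and hence
\begin{equation}\label{cheb}
\Pr\{|\Lambda(\D)|>8/\epsilon\}\le\epsilon^2/64.
\end{equation}
The characteristic function of a compound Poisson sum and the inequality $1-e^{-x^2/2}\ge\psi(x)^2/3$ give
\[
\E\cos\Lambda(\bH)=\exp\Big(-\int_A\big(1-e^{-\bH^2/2}\big)\dd\nu\Big)\le e^{-\epsilon^2/6}.
\]
As $1-\cos x\le2\psi(x)$, it follows that
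\begin{equation}\label{move}
\E\psi(\Lambda(\bH))\ge\tfrac12\big(1-e^{-\epsilon^2/6}\big)\ge\epsilon^2/16.
\end{equation}

When $|\Lambda(\D)|\le8/\epsilon$, the interval between $\Lambda(\D)$ and $\Lambda(\D')$ meets the range of $b$ in length at least $\psi(\Lambda(\bH))$. By \eqref{cheb} and \eqref{move}, the unconditional probability that the test distinguishes the two pairs is at least
\[
\frac1e\cdot\frac{\epsilon}{18}\Big(\frac{\epsilon^2}{16}-\frac{\epsilon^2}{64}\Big)=c\epsilon^3.
\]
Lemma~\ref{sep} completes the proof.
\end{proof}

\subsection{Localization}

The next lemma is a version of the standard localization argument; see \cite{BBM}. Let $Z_1,\dots,Z_N$ be independent, and let $\mathcal F$ be a countable family of $[0,1]$-valued functions. Write
\[
P_Nf=\frac1N\sum_if(Z_i),\qquad Pf=\E P_Nf,\qquad S(s)=\sup_{f:\,Pf\le s}|P_Nf-Pf|.
\]

\begin{lemma}\label{local}
Let $a\ge1$, and suppose that one of the following conditions holds for all $s\ge a/N$.
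\begin{itemize}
\item[(a)] $\E S(s)\le\sqrt{as/N}$.
\item[(b)] For every outcome and every $\epsilon\in(0,1]$, the set $\{f:Pf\le s,\ P_Nf\le s\}$ can be covered by $(e/\epsilon)^a$ balls of radius $\epsilon\sqrt s$ in $L_2(P_N)$.
\end{itemize}
Then for every $u\ge0$, with probability at least $1-e^{-u}$,
\[
|P_Nf-Pf|\le\tfrac1{10}Pf+C(a+u)/N\qquad\text{for all }f\in\mathcal F.
\]
\end{lemma}

\begin{proof}
Assume (b). If $Pf\le s$, then $P_Nf^2\le P_Nf\le s+S(s)$. Apply (b) at the level $s+S(s)$. Symmetrization, Dudley's integral and Jensen's inequality give
\[
\E S(s)\le C\sqrt{a\,(s+\E S(s))/N}.
\]
Solving this inequality proves (a), with $Ca$ in place of $a$.

Now assume (a). Functions with $Pf\le s$ satisfy $\sum_i\operatorname{Var}f(Z_i)\le Ns$. Talagrand's inequality for independent variables \cite{Massart} then states that, with probability at least $1-e^{-v}$,
\[
S(s)\le2\E S(s)+C\sqrt{sv/N}+Cv/N.
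\]
Use it with $s_j=2^jK(a+u)/N$ and $v_j=u+j$ for $j\ge1$. Both $a$ and $v_j$ are at most $Ns_j/K$. For a large absolute constant $K$, we obtain $S(s_j)\le s_j/20$ for all $j$, except with probability $e^{-u}$. Given $f$, choose the least $j\ge1$ with $Pf\le s_j$, and note that $s_j\le\max(2Pf,s_1)$.
\end{proof}

We apply this lemma to countable dense sets of pairs and then pass to limits. The discontinuity of $\dH$ is harmless. Almost surely, no matrix of rank at most $r$ satisfies more than $d$ of the equalities $X_{\omega_k}=\tau_k^{(\ell)}$, because a polynomial image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero. A sufficiently small perturbation of a pair thus changes $\dH$ by at most $2d/(mm')$, which the error terms below absorb.

\subsection{Completion of the Proof}

\emph{Step 1: From sampled entries to all entries.} We show that, with probability at least $1-e^{-d}$,
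\begin{equation}\label{transfer}
\|w\|_{2,\pi}^2\le2\|w\|_{2,\hat\pi}^2+Cd/m'\qquad\text{for all }w\in\mathcal W.
\end{equation}
Under (S2), take $N=m'$, $Z_k=\omega_k$ and $f=w^2$. Since $|w^2-w_0^2|\le2|w-w_0|$, Lemma~\ref{trunc} with $\nu=\hat\pi$ verifies condition (b) with $a=Cd$. Put
\[
V(\mu)=\sup_{w\in\mathcal W}\big(\|w\|_{2,\pi}^2-2\|w\|_{2,\mu}^2\big).
\]
Lemma~\ref{local} gives $\Pr\{m'V(\hat\pi)>C_0(d+u)\}\le e^{-u}$ for all $u\ge0$. Consequently,
\begin{equation}\label{mgf}
\E\exp\big(m'V(\hat\pi)/(2C_0)\big)\le2e^{d/2}.
\end{equation}

For (S1) we use Hoeffding's comparison argument \cite{Hoeffding}. Draw $m'$ independent uniform locations, and complete their set of values uniformly at random to a set $\Omega$ of size $m'$. By symmetry, $\Omega$ is uniform, and the conditional mean of the empirical distribution of the draws given $\Omega$ is the uniform distribution on $\Omega$. As $V$ is convex, Jensen's inequality gives \eqref{mgf} under (S1) as well. In both models, Markov's inequality now yields \eqref{transfer}.

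\emph{Step 2: The sampled error at scale $t$.} Condition on the locations. Put $N=mm'$ and use the independent variables $(\omega_k,\tau_k^{(\ell)})$. For $\X,\Xb\in\K$ and a fixed $t\in(0,1]$, define
\begin{equation}\label{fdef}
\begin{gathered}
w=\psi(\Er/t),\qquad f(\omega,\tau)=w(\omega)\chi(\omega,\tau),\\
\chi(\omega,\tau)=\I\{\sgn(X_\omega-\tau)\ne\sgn(\bar X_\omega-\tau),\ |X_\omega-\tau|\le t\}.
\end{gathered}
\end{equation}
For each $\omega$, the values of $\tau$ with $\chi=1$ form a subinterval of $[-\frac12,\frac12]$ of length $t\,w(\omega)$. Therefore
\[
Pf=t\|w\|_{2,\hat\pi}^2,\qquad P_Nf\le\dH.
\]

If $Pf\le s$, then $\|w\|_{2,\hat\pi}\le\delta:=\sqrt{s/t}$. Let $\epsilon'=\epsilon\sqrt t/2$, and take an $\epsilon'\delta$-net of such $w$ from Lemma~\ref{trunc}. For each net element $w_0$, the measure $w_0^2P_N$ has mass at most $\delta^2$. Each value of $\chi$ depends on four tests, namely the signs of $X_\omega-\tau$, $\bar X_\omega-\tau$ and $X_\omega-\tau\pm t$. So Lemma~\ref{ind} supplies an $\epsilon'\delta$-net of the functions $\chi$ for this measure. For suitable net elements,
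\[
\|w\chi-w_0\chi_0\|_{2,P_N}\le\|w-w_0\|_{2,\hat\pi}+\|w_0(\chi-\chi_0)\|_{2,P_N}\le2\epsilon'\delta=\epsilon\sqrt s.
\]
There are at most $(e/\epsilon')^{Cd}$ products $w_0\chi_0$. Hence condition (b) holds with $a=Cd\log(e/t)$.

Apply Lemma~\ref{local} with $t=2^{-j}$ and $u=d+j+1$ for each $j\ge0$. With probability at least $1-e^{-d}$, for all these $t$ and all pairs in $\K$,
\begin{equation}\label{scale}
\|\psi(\Er/t)\|_{2,\hat\pi}^2\le\frac{2\dH}{t}+\frac{Cd\log(e/t)}{tN}.
\end{equation}

\emph{Step 3: The sampled absolute error.} With the same variables, take instead
\[
f=\I\{\sgn(X_\omega-\tau)\ne\sgn(\bar X_\omega-\tau)\}.
\]
Then $Pf=\|\Er\|_{1,\hat\pi}$ and $P_Nf=\dH$. For $s\ge d/N$, apply Lemma~\ref{ind} to $P_N$ at radius $\epsilon\min(1,\sqrt{d/N})\le\epsilon\sqrt s$. This verifies (b) with $a=Cd\log(e+N/d)$. With probability at least $1-e^{-d}$, all pairs in $\K$ therefore satisfy
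\begin{equation}\label{l1}
\|\Er\|_{1,\hat\pi}\le2\dH+C\kappa.
\end{equation}

\emph{Step 4: Combining the estimates.} Since $\pi\{|\Er|\ge t\}\le\|\psi(\Er/t)\|_{2,\pi}^2$, inequalities \eqref{transfer} and \eqref{scale} prove \eqref{profile} for dyadic $t$. Rounding $t$ down to a dyadic value proves it in general.

For $q>1$, integrate \eqref{profile} against $qt^{q-1}\dd t$. Because $\int_0^1t^{q-2}\log(e/t)\dd t$ is finite, we get $\|\Er\|_{q,\pi}^q\le C_q(d/m'+\dH)$.

For $q\le1$ and $x\in[0,1]$,
\[
\int_0^1qt^{q-1}\psi(x/t)^2\dd t=x^q+\frac q{2-q}(x^q-x^2)\in[x^q,2x^q].
\]
Integrating \eqref{transfer} with $w=\psi(\Er/t)$ thus gives
\[
\|\Er\|_{q,\pi}^q\le4\|\Er\|_{q,\hat\pi}^q+Cd/m'\le4\|\Er\|_{1,\hat\pi}^q+Cd/m'.
\]
Together with \eqref{l1}, this proves \eqref{lq}. \hfill$\square$

\section{Proof of Theorem~\ref{lower}}\label{appB}

Matrices with repeated blocks are standard in lower bounds for completion; see \cite{DPBW}. Here the blocks are adapted to the sample, and their values to the gaps between dithers.

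Assume $n_1\ge n_2$, so that $d/2\le rn_1\le d$. Put $p=m'/(n_1n_2)\le1/2$. Given an integer $1\le b\le n_2/r$, select the $rb$ columns with the fewest samples, counted with multiplicity, and divide them into $r$ groups of $b$ columns. A \emph{block} is the intersection of a row with a group. The $rn_1$ blocks contain at most $pb\cdot rn_1$ samples in total. Any matrix that is constant on each block and zero elsewhere has rank at most $r$.

\emph{Part (i).} Take $b=\lfloor1/(2p)\rfloor$. Then $b\ge1/(4p)$, and $b\le n_2/r$ because $m'\ge rn_1$. At least half of the blocks contain no sample. Set $\X=-\frac12$ and $\Xb=\frac12$ on these blocks, and set both to zero elsewhere. The pair is consistent, and
\[
\pi\{|\Er|=1\}\ge\frac{rb}{2n_2}\ge\frac{rn_1}{8m'}\ge\frac d{16m'}.
\]

\emph{Part (ii).} Let $B=\log(1/t)/(4tpm)$. If $t>1/4$ or $B<1$, then $\log(e/t)/(tm)\le10$, and part (i) suffices.

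Otherwise take $b=\lfloor\min(B,n_2/r)\rfloor$. At least half of the blocks contain at most $2pb$ samples. Each such block carries $K\le\log(1/t)/(2t)$ dithers.

Place $\lfloor1/t\rfloor$ closed intervals of length $t$, with disjoint interiors, in $[-\frac12,\frac12]$. For one such block, let $U$ count the intervals that contain none of its dithers. Since $(1-t)^K\ge e^{-2tK}\ge t$, we have $\E U\ge1/2$. Since $(1-2t)^K\le(1-t)^{2K}$, we have $\E U^2\le\E U+(\E U)^2$. Hence
\[
\Pr\{U>0\}\ge(\E U)^2/\E U^2\ge1/3.
\]
Different blocks have independent dithers. By Chernoff's bound, with probability at least $1-e^{-rn_1/48}$, at least $rn_1/12$ blocks have an empty interval.

On each of these blocks, let $\X$ and $\Xb$ equal the two endpoints of an empty interval. Set both to zero elsewhere. The pair is consistent, and
\[
\pi\{|\Er|\ge t\}\ge\frac{rb}{12n_2}\ge\frac1{24}\min\Big\{1,\frac{rn_1\log(1/t)}{4t\,mm'}\Big\}.
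\]
As $\log(e/t)\le2\log(1/t)$, the better of this pair and the pair from (i) proves (ii).

\emph{Part (iii).} Put $x=mm'/d\ge1$ and $t=\kappa/2\le1$. The inequalities $2ex\ge e+x$ and $\log(e+x)\le\sqrt{e+x}$ give $e/t\ge\sqrt{e+x}$. Thus $\log(e/t)/(tx)\ge1$, and part (ii) provides a consistent pair with $\|\Er\|_{q,\pi}\ge c^{1/q}\kappa/2$. Part (i) provides one with $\|\Er\|_{q,\pi}\ge(d/(16m'))^{1/q}$. Take the better of the two. \hfill$\square$

\section{Proof of Proposition~\ref{fixed}}\label{appC}

Use the setting of Step~2 and the functions in \eqref{fdef}. The function $J=\I\{|X_\omega-\tau|\le t\}$ is now fixed, and $\chi\le J$. Put $g=w^2J$, so that $Pg\le2Pf$.

We verify condition (b), with $a=Cd$, for both families $\{g\}$ and $\{(f+g)/2\}$. Let $\nu$ be the marginal of $JP_N$ on the entries. In either family, an empirical mean of at most $s$ forces $\|w\|_{2,\nu}^2=P_Ng\le2s$. Take a $c\epsilon\sqrt s$-net of these $w$ in $L_2(\nu)$ from Lemma~\ref{trunc}. For each element $w_0$, take a $c\epsilon\sqrt s$-net of the functions $\chi$ from Lemma~\ref{ind}, for the measure $w_0^2JP_N$ of mass at most $2s$. Then
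\[
\|g-w_0^2J\|_{2,P_N}\le2c\epsilon\sqrt s,\qquad\|f-w_0\chi_0J\|_{2,P_N}\le2c\epsilon\sqrt s.
\]
There are at most $(e/\epsilon)^{Cd}$ choices of $(w_0,\chi_0)$, which proves (b).

Apply Lemma~\ref{local} to both families and subtract. With probability at least $1-2e^{-d}$,
\[
|P_Nf-Pf|\le\tfrac1{10}(Pf+2Pg)+Cd/N\le\tfrac12Pf+Cd/N.
\]
This gives \eqref{scale} without the logarithm. Combining it with \eqref{transfer} finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{convex}}\label{appD}

We may assume $m'\ge6d$, since otherwise the claim follows from $\|\Er\|_{\max}\le1$.

\emph{Step 1: A cone condition.} The matrix $\X$ is feasible, so optimality gives
\[
\|\Xb\|_\star-\|\X\|_\star\le\|\X\|_\F\|\Er\|_\F/\lambda\le\sqrt r\,\|\Er\|_\F.
\]
As in \cite{RFP}, write $\Er=\Er_1+\Er_2$, where $\Er_2$ is obtained by projecting onto the orthogonal complements of the column and row spaces of $\X$. Then $\rank\Er_1\le2r$, $\|\Er_1\|_\F\le\|\Er\|_\F$ and $\|\X+\Er_2\|_\star=\|\X\|_\star+\|\Er_2\|_\star$. Thus $\|\Er_2\|_\star\le\|\Er_1\|_\star+\sqrt r\|\Er\|_\F$, and
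\begin{equation}\label{cone}
\|\Er\|_\star\le4\sqrt r\,\|\Er\|_\F.
\end{equation}

\emph{Step 2: A loss that vanishes at feasible points.} In this appendix put $N=n_1n_2$ and $p=m'/(2N)$. Let $\Omega'$ contain each entry independently with probability $p$. Chernoff's bound gives $\Pr\{|\Omega'|>m'\}\le e^{-m'/6}\le e^{-d}$. By completing $\Omega'$ at random, we can couple the two sets so that $\Omega'\subseteq\Omega$ outside this event. We use only one dither $\tau_\omega$ for each entry of $\Omega'$.

Define
\[
\phi(z,y)=\int_0^y\big(\I\{v\ge z\}-\I\{0\ge z\}\big)\dd v.
\]
This equals $|y-z|$ if $0<z\le y$ or $y\le z\le0$, and it is zero otherwise. Consider the functions
\[
f=\I\{\omega\in\Omega'\}\,\phi(\tau_\omega-X_\omega,E_\omega)
\]
of the $N$ independent variables $(\omega,\I\{\omega\in\Omega'\},\tau_\omega)$. They are indexed by all $\X\in\K$ and $\|\Xb\|_{\max}\le\frac12$ satisfying \eqref{cone}. They take values in $[0,1]$, and $Pf=p\|\Er\|_\F^2/(2N)$. If $\Omega'\subseteq\Omega$ and $\Xb$ is feasible in \eqref{prog}, then $P_Nf=0$.

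It suffices to verify condition (a) of Lemma~\ref{local} with $a=Cd$. Indeed, the lemma with $u=d$ then gives $\|\Er\|_\F^2\lesssim d/p$, which is the claim. The passage from a countable dense family costs at most $d/N$, since $\phi$ is continuous away from $z=0$ and there are at most $d$ ties.

\emph{Step 3: Gaussian widths.} Write $G(T)=\E\sup_{y\in T}\langle\mathbf g,y\rangle$, where the expectation is over a standard Gaussian vector $\mathbf g$ only. Fix $s\ge d/N$. Let $T$ consist of the restrictions to $\Omega'$ of all $\Er$ satisfying \eqref{cone}, $\|\Er\|_{\max}\le1$ and $p\|\Er\|_\F^2\le2sN$.

Let $\mathbf G$ have independent standard Gaussian entries on $\Omega'$ and zeros elsewhere. The bound of Bandeira and van Handel \cite{BvH} gives
\[
\E[\|\mathbf G\|\mid\Omega']\lesssim\sqrt L+\sqrt{\log(n_1+n_2)},
\]
where $L$ is the largest number of elements of $\Omega'$ in a row or column. The binomial moment generating function gives $\E L\le2p\max(n_1,n_2)+\log(n_1+n_2)$. By the assumption on $m'$, it follows that $\E\|\mathbf G\|\lesssim\sqrt{p\max(n_1,n_2)}$. Duality of the nuclear and spectral norms now yields
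\begin{equation}\label{width}
\E G(T)\le4\sqrt{2rsN/p}\;\E\|\mathbf G\|\lesssim\sqrt{dsN}.
\end{equation}
Symmetrization and contraction, applied to the squares of the entries, give
\begin{equation}\label{diam}
\E\sup_{y\in T}\|y\|_2^2\le2sN+C\,\E G(T)\lesssim sN.
\end{equation}

\emph{Step 4: Uniformity in $\X$.} Fix $\Omega'$ and the dithers. The maps $F_\X(y)=(\phi(\tau_\omega-X_\omega,y_\omega))_{\omega\in\Omega'}$ are $1$-Lipschitz and vanish at $0\in T$. For such maps, Maurer's chain rule \cite[Theorem~2]{Maurer} states that
\[
G\Big(\bigcup_{\X\in\K}F_\X(T)\Big)\lesssim G(T)+\rho\operatorname{diam}(T),\qquad
\rho=\sup_{y\ne y'}\frac{G(\{F_\X(y)-F_\X(y'):\X\in\K\})}{\|y-y'\|_2}.
\]
It is stated for finite sets, and extends to ours by taking the supremum over finite subsets.

With $v=y-y'$, coordinate $\omega$ of $F_\X(y)-F_\X(y')$ equals
\[
v_\omega\int_0^1\big(\I\{X_\omega+y'_\omega+\theta v_\omega\ge\tau_\omega\}-\I\{X_\omega\ge\tau_\omega\}\big)\dd\theta.
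\]
For fixed $\theta$, each indicator is determined by one test. Lemma~\ref{ind} with $\nu(\omega)=v_\omega^2$ and Dudley's integral bound the Gaussian width of each of the two weighted indicator families by $C\sqrt d\,\|v\|_2$. Integrating over $\theta$ gives $\rho\lesssim\sqrt d$.

Finally, symmetrization, \eqref{width} and \eqref{diam} give
\[
\E S(s)\lesssim\frac1N\Big(\E G(T)+\sqrt d\;\E\operatorname{diam}(T)\Big)\lesssim\sqrt{ds/N}.
\]
This is condition (a) with $a=Cd$. \hfill$\square$

\end{document}
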